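# A DIMENSION-FREE COMPLEXITY BOUND FOR LIPSCHITZ $P_*(\kappa)$ NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear complementarity problems with a Lipschitz $P_*(\kappa)$-function, which need be neither monotone nor differentiable. We give a nested regularization method whose basic step is one function evaluation and one projection. Suppose that $\kappa$ and the Lipschitz constant $L$ are known and that a solution lies within distance $D$ of the starting point. Then the method reaches residual $\varepsilon\le LD$ after $O_\kappa\big((LD/\varepsilon)^{4\sqrt{1+\kappa}}\big)$ evaluations, in every dimension. We also show that, for projection methods with scalar coefficients, the exponent must grow as a power of $\kappa$: for large $\kappa$ it is $\Omega(\kappa^{1/6})$, already on linear problems.

AMS Mathematics Subject Classification: 90C33, 90C60, 65K15.
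*Key words and phrases:* Nonlinear complementarity problem, $P_*(\kappa)$-function, derivative-free method, evaluation complexity, Cauchy matrix.

## 1. Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

A main attraction of smoothing Newton methods for (1) is that they do not need monotonicity [14]. For example, Zheng and Liu [19] treat continuously differentiable $P_0$-functions with a nonempty bounded solution set, using one linear system and one line search per iteration. Results of this kind concern convergence and local rates. They do not bound the work needed to reach a given accuracy.

Some restriction on $F$ is to be expected in such a bound, because the linear problem with a $P_0$-matrix is NP-complete [10]. The standard restriction is the class $P_*(\kappa)$ of Kojima, Megiddo, Noma and Yoshise [10]. The case $\kappa=0$ is monotonicity, and every $P$-matrix and every Lipschitz uniform $P$-function belongs to $P_*(\kappa)$ for some $\kappa$. Interior-point methods solve linear $P_*(\kappa)$ problems in time polynomial in $\kappa$ and the input size. Ma, Végh and Vladu [11] recently reduced the dependence on $\kappa$ to $\sqrt{1+\kappa}$. The nonlinear extensions [8, 18] require Jacobians and additional smoothness conditions, and their bounds grow with $n$.

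For monotone problems, neither Jacobians nor a dependence on $n$ is needed. Up to logarithms, $O(1/\varepsilon)$ evaluations of a Lipschitz function suffice [4]; see [17] for optimal rates in the unconstrained case. This theory has been extended to cohypomonotone and weak Minty problems whose parameter is at most of order $1/L$ [1, 5]. Those classes do not contain $P_*(\kappa)$ for any $\kappa>0$. Indeed, if $M\in P_*(\kappa)$ is not monotone, the parameter of $I\oplus sM$ tends to infinity as $s\downarrow0$. For general Lipschitz functions, exponentially many evaluations in $n$ are necessary [7].

We show that dimension-free polynomial complexity holds throughout the $P_*(\kappa)$ hierarchy. To our knowledge, this is the first such bound for any $\kappa>0$. Our results are as follows.

(a) If $F$ is an $L$-Lipschitz $P_*(\kappa)$-function, with $L$ and $\kappa$ known, and (1) has a solution within distance $D$, then $O_\kappa((LD/\varepsilon)^{4\sqrt{1+\kappa}})$ evaluations give residual $\varepsilon\le LD$. The exponent can be taken arbitrarily close to $1$ when $\kappa$ is small enough. We assume no differentiability, strict feasibility or boundedness of the solution set.

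(b) Under a local error bound, a restarted version converges linearly. For a uniform $P$-function with known modulus $\alpha$ and Lipschitz constant $L$ in the maximum norm, each digit of accuracy costs $2^{O(\sqrt{L/\alpha})}$ evaluations, again in every dimension.

(c) For projection methods (Definition 3), which include ours, the exponent in (a) must be $\Omega(\kappa^{1/6})$ as $\kappa\to\infty$.

The powers of $\kappa$ in (a) and (c) do not match. Statement (c) does not apply to methods that use Jacobians or their transposes.

The ingredients of the method are classical. Tikhonov regularization of $P_0$ problems is studied in [6]. The resolvent identity and continuation by contractions come from the theory of monotone and accretive operators [3, 12]. Recursive regularization is used for convex minimization in [2], and our recursion has the shape of a multigrid W-cycle. Our observation is that two warm-started calls per level suffice, even though the resolvents expand distances. The lower bound combines a Chebyshev argument, as in [13], with an orthogonal $P$-matrix that acts as a long cyclic shift on a subspace and yet has only polynomially large $\kappa$.

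Section 2 presents the method and shows that it is well defined. Section 3 proves (a) and (b). Section 4 constructs the worst-case problems for (c).

Unless stated otherwise, $\|\cdot\|$ is the 2-norm. We write $[x]_+$ for the componentwise positive part, $e$ for the vector of ones, and $S$ for the solution set of (1). For $x\ge0$ we use the residual
$$\operatorname{Res}(x):=\min\{\|F(x)-w\| : w\ge0,\ x^Tw=0\}.$$
It can be read off from $x$ and $F(x)$, and $\|\min\{x,F(x)\}\|\le\operatorname{Res}(x)$.

## 2. Preliminaries and regularization method

We first bound the sensitivity of the regularized problems. We then state the method and prove its basic contraction property.

**Definition 1.** Let $\kappa\ge0$. Vectors $a,b\in\mathbb R^n$ form a *$P_*(\kappa)$-pair* if
$$(1+4\kappa)\sum_{a_ib_i>0}a_ib_i+\sum_{a_ib_i<0}a_ib_i\ge0. \tag{2}$$
We call $F$ a *$P_*(\kappa)$-function* if $x-x'$ and $F(x)-F(x')$ form such a pair for all $x,x'\ge0$.

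**Definition 2.** We call $F$ a *uniform $P$-function with modulus* $\alpha>0$ if, for all $x,x'\ge0$,
$$\max_i\,(x_i-x_i')(F_i(x)-F_i(x'))\ge\alpha\|x-x'\|_\infty^2 .$$

Throughout, put
$$K:=\frac{1+2\kappa}{\sqrt{1+4\kappa}},\qquad\text{so that}\qquad 1\le K\le\sqrt{1+\kappa}.$$
The next lemma is a vector form of one direction of [11, Theorem 1.1], where the same constant appears.

**Lemma 1.** *Every $P_*(\kappa)$-pair satisfies $\max\{\|a\|,\|b\|\}\le K\|a+b\|$.*

*Proof.* Let $\theta=2\kappa/(1+2\kappa)$. Inequality (2) is equivalent to $a^Tb\ge-\theta\sum_i|a_ib_i|$. Hence
$$a^Tb\ge-\theta\|a\|\|b\|, \tag{3}$$
and
$$\|a+b\|^2\ge(1-\theta^2)\|a\|^2+(\|b\|-\theta\|a\|)^2\ge K^{-2}\|a\|^2 .$$
The same argument applies to $b$. □

For $\mu\ge0$ and $y\in\mathbb R^n$, let $\mathrm{NCP}(\mu,y)$ be problem (1) with $F(x)$ replaced by $F(x)+\mu(x-y)$.

**Lemma 2.** *Let $\mu>0$, and let $x$ and $x'$ solve $\mathrm{NCP}(\mu,y)$ and $\mathrm{NCP}(\mu,y')$, respectively.*

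*(a) If $F$ is a $P_*(\kappa)$-function, then*
$$\|x-x'\|\le K\|y-y'\|,\qquad \|(y-x)-(y'-x')\|\le K\|y-y'\|.$$

*(b) If $F$ is a uniform $P$-function with modulus $\alpha$, then*
$$\|x-x'\|_\infty\le\tfrac12\sqrt{\mu/\alpha}\,\|y-y'\|_\infty .$$

*Proof.* Put $a=x-x'$ and $b=y-y'-a$. Let $w=F(x)+\mu(x-y)$, and define $w'$ likewise. Complementarity gives $a_i(w_i-w_i')\le0$, that is,
$$\mu a_ib_i\ge a_i(F_i(x)-F_i(x'))\quad\text{for all } i. \tag{4}$$

(a) The left side of (2) is increasing in each product $a_ib_i$. By (4), the vectors $a,b$ therefore form a $P_*(\kappa)$-pair, and Lemma 1 applies.

(b) By (4), some $i$ has $a_ib_i\ge(\alpha/\mu)\|a\|_\infty^2$. For this index, $|y_i-y_i'|=|a_i+b_i|\ge2\sqrt{a_ib_i}$. □

We now define the cycle on which the method is built. Choose $\omega,\rho\in(0,1)$ and an integer $m\ge2$ such that
$$\big(\omega+\rho(1+\omega)\big)^m\le\rho . \tag{5}$$
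The *standard choice* is $\omega=1/5$, $\rho=1/4$, $m=2$. Given $L>0$ and $\beta_1,\beta_2,\ldots\in(0,1]$, set
$$\mu_0=L/\rho,\qquad \mu_l=(1-\beta_l)\mu_{l-1}.$$
For $y\in\mathbb R^n$ and $x\ge0$, let
$$T_0(y,x):=[\,y-F(x)/\mu_0\,]_+ .$$
For $l\ge1$, let $T_l(y,x):=u^m$, where
$$u^0=x,\qquad u^{i+1}=T_{l-1}\big((1-\beta_l)y+\beta_lu^i,\ u^i\big),\quad 0\le i<m. \tag{6}$$
One call of $T_l$ uses $m^l$ evaluations of $F$, all at nonnegative points.

**Algorithm 2.1.** (A nested regularization method)

**Step 0:** Take $x^0\ge0$, a tolerance $\varepsilon\ge0$, and $\omega,\rho,m$ satisfying (5). Let $\beta_l=\beta:=\omega/K$ for all $l$. Set $k:=1$.

**Step 1:** Set $u:=x^0$, and perform the update $u:=T_k(x^0,u)$ a total of $k$ times.

**Step 2:** Set $x^k:=[\,u-F(u)/L\,]_+$.

**Step 3:** If $\operatorname{Res}(x^k)\le\varepsilon$, stop. Otherwise increase $k$ by one and return to Step 1.

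The next theorem shows that the regularized problems are solvable and that the contraction factor of the cycle does not deteriorate with its depth.

**Theorem 1.** *In this theorem let $\|\cdot\|$ be either the 2-norm or the maximum norm, and let $F$ be $L$-Lipschitz in that norm. Suppose that for $1\le l\le\ell$, any solutions $x$ of $\mathrm{NCP}(\mu_{l-1},y)$ and $x'$ of $\mathrm{NCP}(\mu_{l-1},y')$ satisfy*
$$\beta_l\|x-x'\|\le\omega\|y-y'\|. \tag{7}$$
*Then, for $0\le l\le\ell$ and every $y$, the problem $\mathrm{NCP}(\mu_l,y)$ has a unique solution $J_l(y)$, and*
$$\|T_l(y,x)-J_l(y)\|\le\rho\,\|x-J_l(y)\|\qquad\text{for all }x\ge0. \tag{8}$$

*Proof.* The map $T_0(y,\cdot)$ is a $\rho$-contraction of $\mathbb R^n_+$. Its fixed points are exactly the solutions of $\mathrm{NCP}(\mu_0,y)$. This proves the case $l=0$.

Assume the claim for $l-1$, fix $y$, and define
$$G(u):=J_{l-1}\big((1-\beta_l)y+\beta_lu\big).$$
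By (7), $G$ is an $\omega$-contraction of $\mathbb R^n_+$. Since
$$\mu_{l-1}\big(u-(1-\beta_l)y-\beta_lu\big)=\mu_l(u-y),$$
its fixed points are exactly the solutions of $\mathrm{NCP}(\mu_l,y)$. Thus $z=J_l(y)$ exists and is unique.

For the points in (6), the induction hypothesis gives $\|u^{i+1}-G(u^i)\|\le\rho\|u^i-G(u^i)\|$. Therefore
$$\|u^{i+1}-z\|\le\|G(u^i)-z\|+\rho\|u^i-G(u^i)\|\le\big(\omega+\rho(1+\omega)\big)\|u^i-z\|. \tag{9}$$
Applying (9) $m$ times and using (5) proves (8). □

## 3. Convergence analysis

We now bound the work of Algorithm 2.1, and then turn to linear rates.

**Assumption 1.** $F$ is an $L$-Lipschitz $P_*(\kappa)$-function on $\mathbb R^n_+$, and $S\ne\emptyset$.

Write $D:=\operatorname{dist}(x^0,S)$.

**Lemma 3.** *Under Assumption 1, the points produced by Steps 1 and 2 satisfy*
$$\operatorname{Res}(x^k)\le6K\mu_kD,\qquad \|x^k-x^0\|\le5KD/\rho .$$

*Proof.* Lemma 2(a) gives (7), so Theorem 1 applies. Let $z=J_k(x^0)$, and let $x^*\in S$ be nearest to $x^0$. Since $x^*$ solves $\mathrm{NCP}(\mu_k,x^*)$, the second inequality of Lemma 2(a) gives
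$$\|x^0-z\|\le KD .$$
Condition (5) implies $\rho<1-\omega\le1-\beta$. Hence the point $u$ at the end of Step 1 satisfies
$$\|u-z\|\le\rho^kKD\le(1-\beta)^kKD\le\mu_kKD/L .$$

The map $g(x)=\min\{x,F(x)/L\}$ is 2-Lipschitz. Because $z$ solves $\mathrm{NCP}(\mu_k,x^0)$, we have $\|g(z)\|\le\mu_k\|z-x^0\|/L$. Consequently
$$\|u-x^k\|=\|g(u)\|\le\|g(z)\|+2\|u-z\|\le3\mu_kKD/L. \tag{10}$$
The vector $w=F(u)+L(x^k-u)$ is nonnegative and complementary to $x^k$. Thus
$$\operatorname{Res}(x^k)\le\|F(x^k)-w\|\le2L\|u-x^k\|\le6K\mu_kD. \tag{11}$$
Finally, $\mu_k\le L/\rho$, so
$$\|x^k-x^0\|\le\|x^k-u\|+\|u-z\|+\|z-x^0\|\le(3/\rho+2)KD. \qquad\square$$

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $\varepsilon=0$, Algorithm 2.1 either stops at a solution or generates a bounded sequence whose accumulation points all lie in $S$.*

*(b) If $0<\varepsilon\le LD$, then with the standard choice it stops after at most*
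$$60\left(\frac{24KLD}{\varepsilon}\right)^{4K}$$
*evaluations of $F$.*

*(c) For every $\delta>0$ there is $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, suitable parameters give the bound $O_\delta\big((LD/\varepsilon)^{1+\delta}\big)$ for $0<\varepsilon\le LD$.*

*Proof.* (a) Since $\mu_k\to0$, this follows from Lemma 3 and the continuity of $\min\{x,F(x)\}$.

(b) For any admissible parameters, put
$$Q=\frac{6KLD}{\rho\varepsilon},\qquad p=\frac{\ln m}{-\ln(1-\beta)} .$$
By Lemma 3, the algorithm stops no later than the first $k$ with $(1-\beta)^k\le1/Q$. This $k$ satisfies $k\le1+\beta^{-1}\ln Q$ and $m^k\le mQ^p$. The number of evaluations is therefore at most
$$\sum_{j=1}^k(jm^j+2)\le3km^k\le3m(1+\beta^{-1}\ln Q)\,Q^p. \tag{12}$$
For the standard choice, $p\le5K\ln2<3.5K$ and $1+5K\ln Q\le10Q^{K/2}$. This proves (b).

(c) Let $\Lambda\ge2$, and let $\kappa$ be so small that $K\le1+1/(2\Lambda)$. Take
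$$\beta=1-\frac1\Lambda,\qquad\omega=K\beta,\qquad\rho=\frac1{8\Lambda},\qquad m=\lceil4\Lambda\ln(8\Lambda)\rceil .$$
Then $\omega\le1-1/(2\Lambda)$ and $\omega+\rho(1+\omega)\le1-1/(4\Lambda)$, so (5) holds. Since $p=\ln m/\ln\Lambda\to1$ as $\Lambda\to\infty$, the claim follows from (12). □

The method also tolerates noise.

**Corollary 1.** *Suppose that Assumption 1 holds and that each evaluation in Steps 1 and 2 has an error whose norm has conditional expectation at most $\eta$, given the past. Then*
$$\mathbb E\operatorname{Res}(x^k)\le6K\mu_kD+7km^k\eta .$$

*Proof.* The induction in Theorem 1 gives (8) in expectation, with the additional term $m^l\eta/\mu_0$. Hence the bound on $\mathbb E\|u-z\|$ grows by at most $km^k\eta/L$. Through (10) and (11), this adds at most $4km^k\eta$ to the residual. The error in Step 2 adds at most $3\eta$. □

Thus, if unbiased estimates of $F$ with bounded variance are available, averaging gives a dimension-free polynomial bound on the number of samples for each fixed $\kappa$.

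**Theorem 3.** *Suppose that Assumption 1 holds and that, for some $\tau,\varepsilon_0>0$,*
$$\operatorname{dist}(x,S)\le\tau\operatorname{Res}(x)\qquad\text{whenever }x\ge0\text{ and }\operatorname{Res}(x)\le\varepsilon_0. \tag{13}$$
*Fix $k\ge1$ with $12K\mu_k\tau\le1$ and $6K\mu_kD\le\varepsilon_0$. Let $v^0=x^0$, and obtain $v^{j+1}$ by performing Steps 1 and 2 with $v^j$ in place of $x^0$. Then $\{v^j\}$ converges to some $x^*\in S$, and*
$$\|v^j-x^*\|\le(10KD/\rho)\,2^{-j}.$$

*Proof.* By Lemma 3, (13) and induction, $\operatorname{dist}(v^j,S)\le2^{-j}D$. Lemma 3 then gives $\|v^{j+1}-v^j\|\le(5KD/\rho)2^{-j}$. Summing these bounds proves the theorem. □

Condition (13) holds for every solvable linear complementarity problem, because polyhedral multifunctions are locally upper Lipschitz [15].

For uniform $P$-functions, the regularization can be removed completely in finitely many levels.

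**Theorem 4.** *Let $F$ be a uniform $P$-function with modulus $\alpha$ that is $L$-Lipschitz in the maximum norm. Use the standard choice and*
$$\beta_l=\min\Big\{1,\ \tfrac25\sqrt{\alpha/\mu_{l-1}}\Big\}.$$
*Then $\mu_\ell=0$ for some $\ell\le1+10\sqrt{L/\alpha}$. Problem (1) has a unique solution $x^*$, and for every $x\ge0$,*
$$\|T_\ell(0,x)-x^*\|_\infty\le\tfrac14\|x-x^*\|_\infty .$$
*Each such step uses at most $2^{1+10\sqrt{L/\alpha}}$ evaluations of $F$.*

*Proof.* As long as $\beta_l<1$,
$$0<\sqrt{\mu_l}\le(1-\beta_l/2)\sqrt{\mu_{l-1}}=\sqrt{\mu_{l-1}}-\sqrt\alpha/5 .$$
Since $\sqrt{\mu_0}=2\sqrt L$, we reach $\beta_\ell=1$ within the stated number of levels. Lemma 2(b) gives (7) for $l\le\ell$. Now apply Theorem 1, noting that $\mathrm{NCP}(0,y)$ is (1). □

## 4. Worst-case problems

In this section we show that the exponential dependence in Theorems 2 and 4 is shared by all methods of the following kind.

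**Definition 3.** A *projection method* generates, from a given $x^0$, the points
$$x^k=\Big[x^0+\sum_{i<k}\big(a_{ki}(x^i-x^0)+b_{ki}F(x^i)\big)\Big]_+ .$$
The projection may be omitted at any step. This choice and the scalars $a_{ki},b_{ki}$ may be arbitrary functions of $n,L,D,\kappa,\alpha,\varepsilon$ and of the earlier vectors $x^i-x^0$ and $F(x^i)$.

This class contains the extragradient and optimistic gradient methods and their anchored versions. It also contains the methods of Section 3, if all evaluation points are counted.

Fix an odd integer $r\ge3$, and put
$$d=2r-1,\qquad\gamma=\frac d{d+1},\qquad s(t)=\sin\frac{\pi t}d,\qquad c=\frac{\sin\pi\gamma}{d}.$$
Define the $d\times d$ matrix
$$M_{jk}:=\frac{c}{s(j-k+\gamma)},\qquad0\le j,k<d .$$

**Lemma 4.** *$M$ is orthogonal. There is a real unit vector $u$ such that $u^TM^ku=1$ when $r$ divides $k$, and $u^TM^ku=0$ otherwise.*

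*Proof.* For $|\nu|\le r-1$, let $v_\nu$ have entries $d^{-1/2}(-1)^j\exp(2\pi\mathrm i\nu j/d)$. These vectors form an orthonormal basis of $\mathbb C^d$. The identity
$$\sum_{|\nu|\le r-1}\exp(2\pi\mathrm i\nu t/d)=\frac{\sin\pi t}{s(t)},$$
applied at $t=j-k+\gamma$, gives
$$M=\sum_{|\nu|\le r-1}\exp(2\pi\mathrm i\nu\gamma/d)\,v_\nu v_\nu^*. \tag{14}$$
Thus $M$ is orthogonal, with eigenvalues $\exp(\pi\mathrm i\nu/r)$. The even values of $\nu$ give each $r$th root of unity exactly once. The vector $u=r^{-1/2}\sum_{\nu\text{ even}}v_\nu$ is real and has the required property. □

**Lemma 5.** *Every nonempty principal submatrix $M_I$ satisfies $\det M_I>0$ and $\|M_I^{-1}\|\le14d^3$.*

*Proof.* We use Cauchy's determinant formula in the form
$$\det\Big[\frac1{\sin(a_j-b_k)}\Big]=\frac{\prod_{j<k}\sin(a_j-a_k)\sin(b_k-b_j)}{\prod_{j,k}\sin(a_j-b_k)} .$$
It follows from the rational form [16], since $\sin(a-b)=\cos a\cos b\,(\tan a-\tan b)$. It gives
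$$\det M_I=\Big(\frac c{s(\gamma)}\Big)^{|I|}\prod_{j<k,\ j,k\in I}\frac{s(k-j)^2}{s(k-j-\gamma)\,s(k-j+\gamma)}>0 .$$
Put $\phi(h)=s(h+\gamma)/s(h)$. Applying the same formula to the cofactors gives
$$(M_I^{-1})_{kj}=c^{-2}\xi_jM_{jk}\zeta_k, \tag{15}$$
where
$$\xi_j=s(\gamma)\prod_{l\in I\setminus\{j\}}\phi(j-l),\qquad\zeta_k=s(\gamma)\prod_{l\in I\setminus\{k\}}\phi(l-k).$$

The function $\phi$ has period $d$. Since $s(t)/t$ decreases on $(0,d)$, we have $0<\phi(h)\le(h+1)/h$ for $1\le h<d$. Any product of values of $\phi$ at distinct nonzero residues is therefore at most $d$. Hence $0<\xi_j,\zeta_k\le\pi$. Also,
$$\phi(-1)=s(1-\gamma)/s(1)\le2/d .$$
It follows that $\xi_j\le2\pi/d$ whenever $I$ contains an index $k$ with $j-k\equiv-1\pmod d$.

Write $M=M'+M''$, where $M'$ consists of the entries with $j-k\equiv-1\pmod d$. Replacing $\gamma$ by $1$ in (14) gives a signed permutation matrix $P$ supported on those same positions. Comparing eigenvalues gives $\|M-P\|\le\pi/d$. The matrix $M'-P$ has at most one nonzero entry in each row and column, and these are entries of $M-P$. Thus
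$$\|M''\|\le\|M-P\|+\|M'-P\|\le2\pi/d .$$

The entries of $M'$ have modulus at most $1$. Estimating the two parts of (15) separately, we obtain
$$\|M_I^{-1}\|\le c^{-2}\Big(\frac{2\pi^2}d+\frac{2\pi^3}d\Big).$$
Finally, $d\ge5$, so $c\ge3/(d(d+1))\ge5/(2d^2)$. The bound follows. □

**Lemma 6.** *For every $x\in\mathbb R^d$,*
$$\sum_i\,[x_i(Mx)_i]_+\ge\frac{\|x\|^2}{400d^6}. \tag{16}$$
*In particular, $x\mapsto Mx$ is a $P_*(\kappa)$-function for every $\kappa\ge6400r^6$.*

*Proof.* For $\lambda\in[0,1]^d$, let $H(\lambda)$ be the matrix with
$$(H(\lambda)x)_i=(1-\lambda_i)x_i+\lambda_i(Mx)_i .$$
If $\lambda$ is the indicator vector of $I$, then $\det H(\lambda)=\det M_I>0$, with the empty determinant equal to $1$. Block elimination, Lemma 5 and $\|M\|=1$ give
$$\|H(\lambda)^{-1}\|\le1+14\sqrt2\,d^3\le20d^3 .$$
Both the determinant and the adjugate of $H(\lambda)$ are affine in each $\lambda_i$. So for every $\lambda\in[0,1]^d$, the inverse exists and is a convex combination of the inverses at the vertices. It therefore satisfies the same bound.

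Given $x$, choose each $\lambda_i$ to minimize $|(H(\lambda)x)_i|$. Then $(H(\lambda)x)_i^2\le[x_i(Mx)_i]_+$, and (16) follows. The negative products have total modulus at most $\|x\|\|Mx\|=\|x\|^2$. Thus (2) holds once $\kappa\ge100d^6$, and $d<2r$. □

**Problem 4.1.** Let $0<\sigma\le1/2$ and $N=\lfloor\sigma^{-r/2}/2\rfloor\ge1$. Let $t_0,\dots,t_N$ be the extremal points of the degree $N$ Chebyshev polynomial of the interval $[\sigma^r,1]$. For real weights $c_0,\dots,c_N$ and $\tau>0$, define
$$A=\bigoplus_{j=0}^Nt_j^{1/r}M,\qquad w=(c_0u,\dots,c_Nu),$$
$$x^0=\tau e,\qquad x^*=x^0-w,\qquad F(x)=A(x-x^*).$$

Here $A$ is a $P$-matrix with singular values in $[\sigma,1]$. Positive multiples and direct sums preserve (2), so $F$ is a $P_*(6400r^6)$-function.

**Theorem 5.** *Fix an odd integer $r\ge3$ and any projection method.*

*(a) Let $\kappa\ge6400r^6$ and $0<\varepsilon\le LD/4$. There are an affine $L$-Lipschitz $P_*(\kappa)$-function, with a unique solution, and a starting point at distance $D$ from that solution, such that*
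$$\operatorname{Res}(x^k)>\varepsilon\qquad\text{for all }k\le\frac12\Big(\frac{LD}{2\varepsilon}\Big)^{r/2}.$$

*(b) There are an affine uniform $P$-function, with $L/\alpha\le800(2r)^8$ in the maximum norm, and a starting point $x^0\neq x^*$, such that*
$$\|x^k-x^*\|_\infty\ge\frac{\|x^0-x^*\|_\infty}{3\sqrt r}\qquad\text{for all }k\le2^{r/2-1}.$$

*Proof.* Run the method for $N$ steps on Problem 4.1 with all projections omitted. The vectors $x^k-x^0$ and $F(x^k)$ do not depend on $\tau$. Choose $\tau$ so large that $x^*$ and all these iterates are positive. Then no projection is active, so this is also the actual run. Moreover, $x^*$ is the unique solution and $\operatorname{Res}(x^k)=\|F(x^k)\|$.

Fix $k\le N$. By induction, $x^k-x^*=f(A)w$ for a real polynomial $f$ of degree at most $k$ with $f(0)=1$. By Lemma 4,
$$u^Tf(tM)u=q(t^r)$$
for a polynomial $q$ of degree at most $N$ with $q(0)=1$. Hence the $j$th block of $x^k-x^*$ has norm at least $|c_jq(t_j)|$.

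Let $\ell_j$ be the Lagrange polynomials of the nodes $t_j$, and put $\Theta=\sum_j|\ell_j(0)|$. The numbers $\ell_j(0)$ alternate in sign. So $\Theta$ is the modulus at $0$ of the Chebyshev polynomial, normalized to have maximum modulus $1$ on $[\sigma^r,1]$. That is,
$$\Theta=\cosh\big(2N\operatorname{artanh}\sigma^{r/2}\big)\le\cosh1.1<2 .$$
Interpolation at $0$ gives
$$1\le\sum_j|\ell_j(0)|\,|q(t_j)|. \tag{17}$$

(a) By scaling, assume $L=D=1$. Take $\sigma=2\varepsilon$ and $c_j^2=|\ell_j(0)|/\Theta$, so that $\|w\|=1$. By (17) and the Cauchy–Schwarz inequality,
$$\|x^k-x^*\|\ge\Big(\sum_jc_j^2q(t_j)^2\Big)^{1/2}\ge\frac1\Theta>\frac12 .$$
Therefore $\operatorname{Res}(x^k)\ge\sigma\|x^k-x^*\|>\varepsilon$.

(b) Take $\sigma=1/2$ and all $c_j=1$, so that $\|w\|_\infty\le1$. By (17), some $|q(t_j)|$ exceeds $1/2$. Hence
$$\|x^k-x^*\|_\infty\ge\frac1{2\sqrt d}\ge\frac1{3\sqrt r}.$$
In the maximum norm, $L=\sqrt d$ is a Lipschitz constant. Applying (16) to a block containing an entry of largest modulus shows that $\alpha=1/(800d^7)$ is a modulus. Thus $L/\alpha\le800(2r)^8$. □

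Taking the largest odd $r\le(\kappa/6400)^{1/6}$ in part (a) gives the exponent $\Omega(\kappa^{1/6})$. In particular, no projection method has a dimension-free bound $C(\kappa)(LD/\varepsilon)^p$ with $p$ independent of $\kappa$, whatever the function $C$ may be.

**Remark.** Our upper bound uses the $P_*(\kappa)$ property only to obtain the angle inequality (3). Suppose that in Problem 4.1 we replace $M$ by the cyclic permutation matrix of order $r$ and $u$ by a coordinate vector. The resulting system of equations satisfies (3) with $\theta=\cos(\pi/r)$, and the proof of Theorem 5(a) gives the exponent $r/2\ge(1-\theta^2)^{-1/2}$. So the order $\sqrt\kappa$ cannot be improved for projection methods by using (3) alone. The exact order for $P_*(\kappa)$-functions, between $\kappa^{1/6}$ and $\kappa^{1/2}$, remains open.
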